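\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\given}{\,|\,}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\corr}{Corr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{One Taylor Expansion for the Debiased Score Test:\\A Short Proof of Uniform Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The debiased score test of Dhawan, Guo and Shah checks whether a risk minimiser lies in a given linear function class. Their main theorem writes the test statistic as an asymptotically standard Gaussian variable plus a signal-to-noise shift, uniformly over a class of distributions. We give a short proof under the same hypotheses. The statistic depends only on a sum and a sum of squares, whose joint Fourier--Laplace transform is a power of an expectation over one observation. A Taylor expansion of that expectation gives the Gaussian limit, the consistency of the variance estimate and the negligibility of the estimation errors together. The sample variance needs no separate analysis, and no conditional or uniform limit theorem is used.
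\end{abstract}

\section{Introduction}\label{sec:intro}

A test is only as trustworthy as the approximation that calibrates it. Many modern tests compare a studentised average of scores with the standard Gaussian distribution, after replacing unknown functions by estimates from a separate sample. This works because orthogonality makes the scores insensitive to those estimates. Proofs tend to be much longer than this explanation. They follow each estimation error through the numerator and again through the denominator, conditionally on the training data and uniformly over a class of distributions.

The debiased score test (DST) of \citet{dst} is a general test of this kind, with applications to additive models, quantile regression and treatment effect heterogeneity. Theorem~1 of that paper shows that its statistic satisfies
\begin{equation}\label{eq:expansion}
T_n=Z_n+\sqrt n\,(1+r_n)\,\Lambda_{n,P}.
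\end{equation}
Here $\Lambda_{n,P}$ is the signal-to-noise ratio of the direction being tested, $Z_n$ is asymptotically standard Gaussian and $r_n$ tends to zero in probability. Both limits are uniform in the data distribution $P$.

In this paper we prove that theorem by a calculation involving a single observation. Hold the fitted functions fixed. Suitably centred and scaled, the scores are i.i.d.\ variables $W_1,\dots,W_n$, and
\begin{equation}\label{eq:SQ}
T_n=\frac{S+\sqrt n\,\Lambda_{n,P}}{\sqrt{Q-S^2/n}},\qquad S:=\sum_{i=1}^nW_i,\qquad Q:=\sum_{i=1}^nW_i^2.
\end{equation}
For $t\in\R$ and $s\ge0$, independence gives
\begin{equation}\label{eq:transform}
\E\, e^{\ii tS-sQ}=\{\E\,\psi(W_1)\}^n,\qquad \psi(z):=e^{\ii tz-sz^2}.
\end{equation}
Unlike $z\mapsto z^2$, the function $\psi$ has bounded derivatives. An error that is small in $L^1$ can therefore be dropped from its argument, and an error that is small in $L^2$ matters only through its mean. One Taylor expansion then shows that \eqref{eq:transform} tends to $e^{-t^2/2-s}$, which identifies the limits of both $S$ and $Q$.

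There are two smaller savings. Uniformity and the randomness of the fitted functions are handled once, at the end. Also, the score equations follow from one application of the subgradient inequality, so the risk is never differentiated.

Section~\ref{sec:dst} recalls the test, and Section~\ref{sec:theory} states the assumptions and results. Section~\ref{sec:discuss} compares our argument with the existing ones. Appendix~\ref{sec:proofs} contains the complete proofs.

\subsection{Related work}\label{sec:related}

The test, the assumptions and the results of Section~\ref{sec:theory} are due to \citet{dst}, whose proof of \eqref{eq:expansion} is the only one we know. It follows the analyses of the generalised covariance measure \citep{gcm} and the projected covariance measure \citep{pcm}, and uses uniform limit theorems from both. The moment bounds in our Step~1 are essentially those of \citet{dst}, and we derive them in full. Our contribution is the shorter route from these bounds to the theorem.

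Orthogonality and sample splitting also underlie double machine learning \citep{dml}, where it is standard to obtain uniformity by arguing along sequences of distributions. An economical treatment of studentisation in that literature compares the sample standard deviations of fitted and oracle scores by the reverse triangle inequality; see, for example, \citet{ddml}. \citet[Theorem~1]{ainiu} give a general result for passing from oracle to fitted scores. It assumes a fourth-moment condition, and takes the negligibility of the sum of the errors and of the sum of their squares as two hypotheses.

The joint study of a sum and its sum of squares is classical. Raikov's theorem links a Gaussian limit for the first to a constant limit for the second \citep[see][]{gine}. Joint transforms were applied to self-normalised sums by \citet{logan}, and appear for triangular arrays in \citet{li}. \citet{matsui} use the Fourier--Laplace form \eqref{eq:transform} for heavy-tailed time series. We borrow this device to absorb estimation error into the textbook characteristic function proof of the central limit theorem. None of the results in this subsection is needed for our proofs.

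\section{The Debiased Score Test}\label{sec:dst}

Let $D$ have distribution $P\in\cP$, and let $X=X(D)$ take values in $\mathcal X$. The loss $\ell(\eta,d)$ is convex in $\eta\in\R$, with a chosen subgradient $\ell'(\eta,d)$, and the risk is $R_P(g):=\E_P\,\ell(g(X),D)$. Let $\F\subset\G$ be vector spaces of real functions on $\mathcal X$. Write $\F_P$ and $\G_P$ for the closures in $L^2_P(X)$ of their square-integrable parts, and $f_P^*$ for a minimiser of $R_P$ over $\F_P$. The null hypothesis $\cP_0$ consists of those $P\in\cP$ for which $f_P^*$ minimises $R_P$ over $\G_P$ as well.

The smoothed score and the weight function are
\[
\phi_P(\eta,x):=\E_P\{\ell'(\eta,D)\given X=x\},\qquad w_P(x):=\phi_P'(f_P^*(x),x),
\]
where $\phi_P'$ is the derivative in $\eta$. Expectations given $X=x$ refer to a fixed conditional distribution, so $\eta$ may be replaced by a function of $x$. For $h\in\G_P$, let $m_h$ be the orthogonal projection of $h$ onto $\F_P$ for the inner product $\E_P\{w_P(X)f(X)g(X)\}$. Assumption~\ref{as:risk} below makes the associated norm equivalent to that of $L^2_P(X)$. The projection therefore exists and satisfies
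\begin{equation}\label{eq:proj}
\E_P[w_P(X)\{h(X)-m_h(X)\}f(X)]=0\qquad\text{for all }f\in\F_P.
\end{equation}

The theorem concerns the three-split version of the test, which divides $3n$ independent copies of $D$ into three samples of size $n$.
\begin{enumerate}
\item \emph{Hunt.} The first sample supplies a direction $\hat h\in\G$.
\item \emph{Debias.} The second supplies estimates $\hat f\in\F$ of $f_P^*$ and $\hat m\in\F$ of $m_{\hat h}$.
\item \emph{Test.} The third, labelled $D_1,\dots,D_n$, gives $L_i:=\ell'(\hat f(X_i),D_i)\{\hat h(X_i)-\hat m(X_i)\}$ and
\[
T_n:=\frac{n^{-1/2}\sum_{i=1}^nL_i}{\bigl\{n^{-1}\sum_{i=1}^nL_i^2-(n^{-1}\sum_{i=1}^nL_i)^2\bigr\}^{1/2}}.
\]
\end{enumerate}
As in \citet{dst}, the fitted functions are understood to be square-integrable. A ratio with zero denominator is set to zero; this convention has no effect on the limits below.

\section{Theory}\label{sec:theory}

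We write $Y_n=o_{\cP}(a_n)$ if $\sup_{P\in\cP}\pr_P(|Y_n|>\epsilon a_n)\to0$ for every $\epsilon>0$. Let $\mathcal M_n$ be the $\sigma$-algebra generated by the first two samples and any randomness used in fitting. The generic observation $D$ and the third sample are independent of $\mathcal M_n$. Put
\[
\varepsilon_P:=\ell'(f_P^*(X),D),\qquad \xi_P:=\hat h(X)-m_{\hat h}(X),\qquad \sigma_P^2:=\E_P(\xi_P^2\given\mathcal M_n).
\]

\subsection{Regularity conditions}

The assumptions carry the same numbers as in \citet{dst}. The first four are required for every $P\in\cP$, with constants that do not depend on $P$.

\begin{assumption}[Integrability]\label{as:int}
If $g\in\G_P$, then $\ell(g(X),D)$ is integrable and $\ell'(g(X),D)$ is square-integrable.
\end{assumption}

\begin{assumption}[Risk minimiser]\label{as:min}
The risk $R_P$ attains its minimum over $\F_P$ at some $f_P^*$.
\end{assumption}

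\begin{assumption}[Smoothness]\label{as:risk}
There are constants $L,L',k,K>0$ and $\gamma\in[0,1]$ such that, for all $x\in\mathcal X$ and $\eta,\zeta\in\R$,
\begin{enumerate}[(i)]
\item $\E_P[\{\ell'(\eta,D)-\ell'(\zeta,D)\}^2\given X=x]\le L|\eta-\zeta|^{1+\gamma}$;
\item $\phi_P(\cdot,x)$ is differentiable and $|\phi_P'(\eta,x)|\le K$;
\item $w_P(x)\ge k$;
\item $|\phi_P'(\eta,x)-\phi_P'(\zeta,x)|\le L'|\eta-\zeta|$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Conditional moments]\label{as:var}
There are constants $0<c\le C$ with $\var_P(\varepsilon_P\given X=x)\ge c$ and $\E_P(\varepsilon_P^2\given X=x)\le C$ for all $x\in\mathcal X$.
\end{assumption}

\subsection{Main results}

The accuracy of the fits is measured by
\begin{align*}
\cE_1&:=\E_P[\{\hat f(X)-f_P^*(X)\}^2\given\mathcal M_n],\\
\cE_2&:=\E_P[\{\hat m(X)-m_{\hat h}(X)\}^2\given\mathcal M_n]/\sigma_P^2,\\
\cE_3&:=\E_P[\{\hat f(X)-f_P^*(X)\}^2\xi_P^2\given\mathcal M_n]/\sigma_P^2.
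\end{align*}
Set $L_P':=0$ if $\phi_P'(\cdot,x)$ is constant for every $x$, and $L_P':=L'$ otherwise. The last requirement below is thus void when the smoothed score is affine in $\eta$.

\begin{assumption}[Rates]\label{as:rates}
Each of $\cE_2$, $\cE_3$, $\sqrt{n\cE_1\cE_2}$ and $L_P'\sqrt{n\cE_1\cE_3}$ is $o_{\cP}(1)$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~1]{dst}}]\label{thm:main}
Let Assumptions~\ref{as:int}--\ref{as:rates} hold, and suppose that
\begin{enumerate}[(a)]
\item $\sup_{P\in\cP}\pr_P(\sigma_P=0)\to0$;
\item for some $\delta\in(0,2]$, $\;\cE_0:=n^{-\delta/2}\,\E_P(|\varepsilon_P\xi_P|^{2+\delta}\given\mathcal M_n)/\sigma_P^{2+\delta}=o_{\cP}(1)$.
\end{enumerate}
Define $\Lambda_{n,P}:=\E_P(\varepsilon_P\xi_P\given\mathcal M_n)/\var_P(\varepsilon_P\xi_P\given\mathcal M_n)^{1/2}$. Then
\[
T_n=Z_n+\sqrt n\,(1+r_n)\,\Lambda_{n,P},
\]
where $r_n=o_{\cP}(1)$ and, with $\Phi$ the $\N(0,1)$ distribution function,
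\[
\sup_{P\in\cP}\,\sup_{t\in\R}|\pr_P(Z_n\le t)-\Phi(t)|\to0.
\]
\end{theorem}

For completeness we also prove the two consequences drawn by \citet{dst}.

\begin{corollary}[Size]\label{cor:size}
If the hypotheses of Theorem~\ref{thm:main} hold over $\cP_0$, then
\[
\sup_{P\in\cP_0}\,\sup_{t\in\R}|\pr_P(T_n\le t)-\Phi(t)|\to0.
\]
\end{corollary}

Let $s_P(X)$ be the $L^2$ projection of $\varepsilon_P$ onto $\{g(X):g\in\G_P\}$. Put $\tau_P:=\E_P\,s_P(X)^2$ and $\cP(\epsilon):=\{P\in\cP:\tau_P\ge\epsilon\}$. The original proof of the next result uses that $\F_P$ contains the constant functions, so we include this in the statement.

\begin{corollary}[Power]\label{cor:power}
Let the hypotheses of Theorem~\ref{thm:main} hold, and let each $\F_P$ contain the constants. Suppose that $\epsilon_n,\rho_n>0$ satisfy $n\rho_n^2\epsilon_n\to\infty$ and
\[
\inf_{P\in\cP(\epsilon_n)}\pr_P\{\corr_P(s_P(X),\xi_P\given\mathcal M_n)>\rho_n\}\to1.
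\]
Then $\inf_{P\in\cP(\epsilon_n)}\pr_P(T_n>z)\to1$ for every $z\in\R$.
\end{corollary}

\section{Discussion}\label{sec:discuss}

The proof of \citet{dst} splits the numerator of $T_n$ into four sums and the sum of squares into ten. It imports a conditional central limit theorem, a weak law of large numbers, a conditional Markov lemma and Slutsky's lemma, each in a uniform version. The reverse triangle inequality of Section~\ref{sec:related} would remove the six cross terms, and gives the shortest variant we can assemble from earlier work. That variant still needs four limit arguments: for the oracle scores, for their squares, for the errors and for the squared errors. Here all four are replaced by the pointwise inequality \eqref{eq:taylor}, and no sum of errors is ever formed.

One might try instead to apply Lyapunov's theorem directly to the $L_i$, but the hypotheses allow them to have infinite variance. For example, let $X_1$ be uniform on $(0,1)$, $X_2$ a symmetric random sign and $Y\sim\N(0,1)$, all independent. Take $X=(X_1,X_2)$, the loss $(\eta-y)^2/2$, and $\F$ the functions of $x_1$. With $\hat h(x)=x_2$ and $\hat f(x)=\hat m(x)=n^{-1}x_1^{-1/4}$, we have $\cE_1=\cE_2=\cE_3=2/n^2$, and every hypothesis holds. Yet the fitted score differs from a square-integrable variable by $n^{-2}X_1^{-1/2}$. This is why Lemma~\ref{lem:main} measures one error in $L^2$ and the other in $L^1$.

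Finally, condition (b) enters only through \eqref{eq:U}. It may therefore be weakened to the Lindeberg-type condition that the left-hand side of \eqref{eq:U}, computed given $\mathcal M_n$, is $o_{\cP}(1)$. The independence of the third sample is essential to \eqref{eq:transform}, so our proof, like the original, does not cover the two-split version of the test.

\begin{thebibliography}{99}

\bibitem[Ai and Niu(2026)]{ainiu}
J.~Ai and Z.~Niu. Conditional independence testing through marginal permutation. arXiv:2611.03255, 2026.

\bibitem[Chernozhukov et~al.(2018)]{dml}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21:C1--C68, 2018.

\bibitem[Chernozhukov and Shi(2026)]{ddml}
V.~Chernozhukov and C.~Shi. Pragmatic deeply debiased ML. arXiv:2611.33069, 2026.

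\bibitem[Dhawan et~al.(2026)]{dst}
A.~Dhawan, F.~R. Guo and R.~D. Shah. The debiased score test: hunt-and-test for semiparametric hypotheses. arXiv:2607.28861, 2026.

\bibitem[Gin\'e(1980)]{gine}
E.~Gin\'e. Sums of independent random variables and sums of their squares. \emph{Publicacions de la Secci\'o de Matem\`atiques, UAB}, 22, 1980.

\bibitem[Li et~al.(2026)]{li}
X.~Li, S.-H. Liu, Q.-M. Shao, H.~Shi and J.-Y. Xu. Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays. arXiv:2611.08137, 2026.

\bibitem[Logan et~al.(1973)]{logan}
B.~F. Logan, C.~L. Mallows, S.~O. Rice and L.~A. Shepp. Limit distributions of self-normalized sums. \emph{The Annals of Probability}, 1:788--809, 1973.

\bibitem[Lundborg et~al.(2024)]{pcm}
A.~R. Lundborg, I.~Kim, R.~D. Shah and R.~J. Samworth. The projected covariance measure for assumption-lean variable significance testing. \emph{The Annals of Statistics}, 52:2851--2878, 2024.

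\bibitem[Matsui et~al.(2023)]{matsui}
M.~Matsui, T.~Mikosch and O.~Wintenberger. Self-normalized partial sums of heavy-tailed time series. arXiv:2303.17221, 2023.

\bibitem[Shah and Peters(2020)]{gcm}
R.~D. Shah and J.~Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{The Annals of Statistics}, 48:1514--1538, 2020.

\bibitem[van~der Vaart(1998)]{vdv}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\appendix

\section{Proofs of results in Section~\ref{sec:theory}}\label{sec:proofs}

We use three textbook facts \citep[Chapter~2]{vdv}. If characteristic functions converge pointwise to $e^{-t^2/2}$, then the variables converge in distribution to $\N(0,1)$ (L\'evy). This convergence survives division by variables tending to $1$ in probability (Slutsky). It also implies uniform convergence of the distribution functions to $\Phi$ (P\'olya). We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

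\subsection{Lemmas}

\begin{lemma}[Score equations]\label{lem:score}
Let Assumptions~\ref{as:int}--\ref{as:risk} hold. If $f_P^*$ minimises $R_P$ over a linear subspace $\mathcal H\subset\G_P$ containing it, then $\E_P\{\varepsilon_P\,g(X)\}=0$ for all $g\in\mathcal H$.
\end{lemma}

\begin{proof}
Suppress $P$ and the argument $X$ of $f^*$ and $g$. By minimality, the subgradient inequality at $f^*+tg$ and Assumption~\ref{as:risk}(ii), every $t\in\R$ satisfies
\[
0\le R(f^*+tg)-R(f^*)\le t\,\E\{g\,\phi(f^*+tg,X)\}\le t\,\E(\varepsilon g)+Kt^2\,\E g^2.
\]
The coefficient of $t$ on the right must therefore vanish.
\end{proof}

\begin{lemma}[Sum and sum of squares]\label{lem:main}
Consider a sequence of sample sizes $n\to\infty$, each with its own real random vector $(U,A,B)$ such that $\E U=0$ and $\E U^2=1$. Suppose that
\begin{equation}\label{eq:four}
\lambda:=\E\{U^2\min(1,|U|/\sqrt n)\},\qquad \sqrt n\,|\E A|,\qquad \|A\|_2,\qquad \sqrt n\,\|B\|_1
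\end{equation}
all tend to zero. Let $W_1,\dots,W_n$ be independent copies of $(U+A+B)/\sqrt n$. Then $S:=\sum_iW_i\to\N(0,1)$ in distribution and $Q:=\sum_iW_i^2\to1$ in probability.
\end{lemma}

\begin{proof}
Fix $t\in\R$ and $s\ge0$, and put $\psi(z):=e^{\ii tz-sz^2}$ and $\kappa:=t^2/2+s$. Then $\psi(0)=1$, $\psi'(0)=\ii t$ and $\psi''(0)=-2\kappa$. The first three derivatives of $\psi$ are bounded on $\R$ by some $M=M(s,t)$. For real $u,a,b$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
&|\psi(u+a+b)-1-\ii t(u+a)+\kappa u^2|\\
&\qquad\le|\psi(u+a+b)-\psi(u+a)|+\Bigl|\int_0^a\{\psi'(u+z)-\psi'(0)\}\,dz\Bigr|\\
&\qquad\qquad+u^2\Bigl|\int_0^1(1-z)\{\psi''(zu)-\psi''(0)\}\,dz\Bigr|\\
&\qquad\le M\bigl\{|b|+|a|(|u|+|a|)+u^2\min(1,|u|)\bigr\}.
\end{aligned}
\end{equation}
Substitute $(u,a,b)=(U,A,B)/\sqrt n$ and take expectations. As $\E|AU|\le\|A\|_2$,
\[
\bigl|n\{\E\,\psi(W_1)-1\}+\kappa\bigr|\le|t|\sqrt n\,|\E A|+M\bigl(\sqrt n\,\|B\|_1+\|A\|_2+\|A\|_2^2+\lambda\bigr)\to0.
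\]
Hence
\[
\E\,e^{\ii tS-sQ}=\{\E\,\psi(W_1)\}^n=\{1-\kappa/n+o(1/n)\}^n\to e^{-t^2/2-s}.
\]
Taking $s=0$ gives the limit of $S$, by L\'evy's theorem. Taking $t=0$ and $s=1,2$ gives $\E(e^{-Q}-e^{-1})^2\to0$, so $Q\to1$ in probability.
\end{proof}

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:main}}

In Steps 1 and 2, the tuple $\theta=(n,P,\hat h,\hat f,\hat m)$ is deterministic, with $P\in\cP$, $\hat h\in\G_P$, $\hat f,\hat m\in\F_P$ and $\sigma_P>0$. We suppress $P$ where convenient and write $\Lambda=\Lambda_{n,P}$.

\paragraph{Step 1: one observation.}
Put
\[
\Delta_f:=\hat f(X)-f^*(X),\qquad \Delta_m:=m_{\hat h}(X)-\hat m(X),\qquad \Delta_\ell:=\ell'(\hat f(X),D)-\varepsilon,
\]
and $v^2:=\var(\varepsilon\xi)$. Conditioning on $X$ and using Assumption~\ref{as:var} gives $c\sigma^2\le v^2\le C\sigma^2$. The $L_i$ are independent copies of $(\varepsilon+\Delta_\ell)(\xi+\Delta_m)=v(\Lambda+U+A+B)$, where
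\[
U:=\frac{\varepsilon\xi}{v}-\Lambda,\qquad A:=\frac{\Delta_\ell\,\xi+\varepsilon\Delta_m}{v},\qquad B:=\frac{\Delta_\ell\Delta_m}{v}.
\]
Clearly $\E U=0$ and $\E U^2=1$. We bound the four quantities in \eqref{eq:four} in turn.

Since $\delta\le2$, we have $\min(1,y)\le y^{\delta/2}$ for $y\ge0$. The Cauchy--Schwarz inequality and $\|U\|_{2+\delta}\le2\|\varepsilon\xi\|_{2+\delta}/v$ then give
\begin{equation}\label{eq:U}
\E\{U^2\min(1,|U|/\sqrt n)\}\le\bigl(n^{-\delta/2}\,\E|U|^{2+\delta}\bigr)^{1/2}\le(2/\sqrt c)^{1+\delta/2}\sqrt{\cE_0}.
\end{equation}

Lemma~\ref{lem:score} with $\mathcal H=\F_P$ gives $\E(\varepsilon\Delta_m)=0$, and \eqref{eq:proj} gives $\E\{w(X)\Delta_f\,\xi\}=0$. By Assumption~\ref{as:risk}(iv), $\E(\Delta_\ell\given X)=\phi(\hat f(X),X)-\phi(f^*(X),X)$ is within $L_P'\Delta_f^2$ of $w(X)\Delta_f$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Amean}
|\E A|\le L_P'\,\E(\Delta_f^2|\xi|)/v\le L_P'\sqrt{\cE_1\cE_3/c}.
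\end{equation}

Assumptions~\ref{as:risk}(i) and~\ref{as:var}, followed by Jensen's inequality for the probability measure with density $\xi^2/\sigma^2$ relative to $P$, give
\begin{equation}\label{eq:Anorm}
\|A\|_2^2\le\frac{2}{c\sigma^2}\bigl\{L\,\E(|\Delta_f|^{1+\gamma}\xi^2)+C\,\E\Delta_m^2\bigr\}\le\frac2c\bigl\{L\,\cE_3^{(1+\gamma)/2}+C\,\cE_2\bigr\}.
\end{equation}

By convexity $\ell'(\cdot,d)$ is non-decreasing, so given $X$ the variable $\Delta_\ell$ is either always non-negative or always non-positive. Thus $\E(|\Delta_\ell|\given X)=|\E(\Delta_\ell\given X)|\le K|\Delta_f|$ by Assumption~\ref{as:risk}(ii), and
\begin{equation}\label{eq:B}
\|B\|_1\le K\,\E|\Delta_f\Delta_m|/v\le K\sqrt{\cE_1\cE_2/c}.
\end{equation}

\paragraph{Step 2: fixed fits.}
Let $W_i:=(L_i/v-\Lambda)/\sqrt n$, with sum $S$ and sum of squares $Q$, and put $V:=(Q-S^2/n)^{1/2}$. The numerator of $T_n$ is $v(S+\sqrt n\,\Lambda)$ and its denominator is $vV$. So when $V>0$, the identity \eqref{eq:expansion} holds with
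\[
Z_n:=S/V,\qquad r_n:=1/V-1.
\]
When $V=0$, take $r_n:=0$ and $Z_n:=T_n-\sqrt n\,\Lambda$. Now define
\begin{align*}
e(\theta)&:=n^{-1}+\cE_0+\cE_2+\cE_3+\sqrt{n\cE_1\cE_2}+L_P'\sqrt{n\cE_1\cE_3},\\
d(\theta)&:=\sup_{t\in\R}|\pr(Z_n\le t)-\Phi(t)|+\E\min(1,|r_n|).
\end{align*}
Along any sequence of tuples with $e(\theta)\to0$, the bounds \eqref{eq:U}--\eqref{eq:B} show that Lemma~\ref{lem:main} applies. Then $S\to\N(0,1)$ in distribution and $V\to1$ in probability, so $d(\theta)\to0$ by the theorems of Slutsky and P\'olya. As the sequence was arbitrary, for every $\eta>0$ there is an $a>0$ such that
\begin{equation}\label{eq:modulus}
d(\theta)\le\eta\qquad\text{whenever }e(\theta)\le a.
\end{equation}

\paragraph{Step 3: random fits.}
Now let $\theta$ contain the functions fitted on the first two samples. On $\{\sigma_P=0\}$, set $e(\theta):=\infty$, $r_n:=0$ and $Z_n:=T_n$, so that \eqref{eq:expansion} holds everywhere. The third sample is independent of $\mathcal M_n$, so \eqref{eq:modulus} applies conditionally on $\mathcal M_n$. Taking expectations, for every $P\in\cP$ and $t\in\R$,
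\[
|\pr_P(Z_n\le t)-\Phi(t)|+\E_P\min(1,|r_n|)\le\eta+2\,\pr_P\{e(\theta)>a\}.
\]
By Assumption~\ref{as:rates} and conditions (a) and (b), the last probability tends to zero uniformly over $\cP$. Since $\eta$ was arbitrary, this proves the claim for $Z_n$, and Markov's inequality gives $r_n=o_{\cP}(1)$. \qed

\subsubsection{Proof of Corollary~\ref{cor:size}}

For $P\in\cP_0$, apply Lemma~\ref{lem:score} with $\mathcal H=\G_P$ and $g=\hat h-m_{\hat h}$. This gives $\Lambda_{n,P}=0$, so $T_n=Z_n$. \qed

\subsubsection{Proof of Corollary~\ref{cor:power}}

Work conditionally on $\mathcal M_n$, on the event that $\rho:=\corr(s_P(X),\xi)>\rho_n$. As $\F_P$ contains the constants, Lemma~\ref{lem:score} gives $\E\,s_P(X)=\E\,\varepsilon=0$, and the minimising property of $m_{\hat h}$ gives
\[
k\sigma^2\le\E\{w(X)\xi^2\}\le\E\{w(X)(\xi-\E\xi)^2\}\le K\var(\xi).
\]
Using $v^2\le C\sigma^2$, we obtain for $P\in\cP(\epsilon_n)$ that
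\[
\sqrt n\,\Lambda=\frac{\sqrt n\,\E\{s_P(X)\xi\}}{v}=\frac{\rho\sqrt{n\tau_P\var(\xi)}}{v}\ge\Bigl(\frac{k\,n\rho_n^2\epsilon_n}{KC}\Bigr)^{1/2}=:b_n\to\infty.
\]
By Theorem~\ref{thm:main}, $T_n\ge Z_n+b_n/2$ with probability tending to one uniformly over $\cP(\epsilon_n)$. Hence $\sup_{P\in\cP(\epsilon_n)}\pr_P(T_n\le z)\le\Phi(z-b_n/2)+o(1)\to0$. \qed

\end{document}
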